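# A Short Proof for the Uniform-Cost Inverse Convex Ordered 1-Median Problem on Unweighted Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge lengths of an unweighted path with $n$ vertices are to be changed, within given bounds and by the least total amount, so that a chosen vertex becomes an ordered 1-median for nonnegative, nondecreasing multipliers. A theorem of Nguyen (2017) states that this can be done in $O(n^3)$ time. We give a short, self-contained proof that writes down an optimal modification directly. A standard selection routine lowers the running time to $O(n\log n)$. We also show by example that the original greedy algorithm, as printed, can miss the optimum.

*2020 Mathematics Subject Classification.* 90B80; 90C27.

*Keywords.* Inverse optimization, Ordered median, Path, Edge length modification.

## 1. Introduction

A location problem asks where a facility should be placed in a network. Its inverse starts from a facility that is already placed and asks for the cheapest change of the data that makes this place optimal. The ordered median function, treated at length by Nickel and Puerto [9], covers the median, center and $k$-centrum objectives at once.

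For the median objective, Burkard et al. [1] solved the inverse problem on trees with variable vertex weights in $O(n\log n)$ time. For the center objective, Cai et al. [2] proved that the inverse problem on general networks is NP-hard.

For convex ordered medians with variable edge lengths, Gassner [4] proved NP-hardness on unweighted trees. Nguyen and Chassein [7] used binary search to solve the problem on trees under the Chebyshev norm. Nguyen et al. [8] gave a cubic algorithm for trees when the modification bounds are relaxed. The work closest to ours is that of Nguyen [6]. Its main result, Theorem 3.5, gives an $O(n^3)$ bound for unweighted paths with uniform costs and bounded modifications. The results of [6] on stars and on $k$-centra with general costs are independent of that theorem and are not treated here.

This paper reproves that theorem. We keep three ideas from [6]: measure non-optimality by a gap, repair only the violated side of the optimality criterion, and modify each side of the path from the facility outwards. The argument in [6], the only earlier one we know of, follows a greedy process through $O(n^2)$ changes of the vertex order. It rests on the assertion that each step reduces the gap as much as possible for its cost. That assertion can fail (Example 3.4).

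We replace the process by one observation. *All pairs of vertices on opposite sides that can separately be put in the desired order within a given budget can be put in that order together, within the same budget.* Proving this means checking four inequalities, three of which hold by definition. No exchange argument or sequence of intermediate orders is needed. We also drop the assumption in [6] that edge lengths stay positive.

Section 2 states the problem and proves the optimality criterion. Section 3 proves the theorem. The $O(n^3)$ bound uses no cited result, and only the improvement to $O(n\log n)$ uses a selection algorithm from [3].

## 2. Problem Definition and Optimality Criterion

Let $P=(u_l,\dots,u_1,v_0,v_1,\dots,v_m)$ be a path with $n=l+m+1$ vertices of weight 1, edge lengths $\ell_e\ge0$, and prespecified vertex $v^*=v_0$. Fix multipliers $0\le\lambda_1\le\dots\le\lambda_n$. The ordered median function at a point is $\sum_s\lambda_sd_s$, where $d_1\le\dots\le d_n$ are the distances from that point to the vertices. An *ordered 1-median* is a point of $P$, possibly inside an edge, that minimizes this function.

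A *modification* replaces each $\ell_e$ by $\ell_e+p_e-q_e\ge0$, where $0\le p_e\le\bar p_e$ and $0\le q_e\le\bar q_e$. Its cost is $\sum_e(p_e+q_e)$. The *uniform-cost inverse problem* is to find a cheapest modification that makes $v^*$ an ordered 1-median, or to report that none exists. It never pays to both lengthen and shorten an edge, so we may assume $\bar q_e\le\ell_e$. Running times count arithmetic operations and comparisons.

Put
$$a_i=d(v^*,u_i)\quad(1\le i\le l),\qquad b_j=d(v^*,v_j)\quad(0\le j\le m).$$
Place $u_i$ at $-a_i$ and $v_j$ at $b_j$ on the real line, and let $f(t)$ be the ordered median function at $t\in\mathbb R$. By the rearrangement inequality, $f(t)$ is the maximum of $\sum_s\lambda_sd_s$ over all orderings of the distances. Hence it is convex in $t$ and continuous in the edge lengths. A point outside $P$ is no better than the nearer end of $P$. Thus $v^*$ is an ordered 1-median exactly when both of the following hold:
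$$\text{(L)}\quad f(t)\ge f(0)\ \text{ for all }t\le0,\qquad\qquad\text{(R)}\quad f(t)\ge f(0)\ \text{ for all }t\ge0.$$
By convexity, at least one of them holds, whatever the edge lengths.

Define the *count vector* $r=(r_1,\dots,r_l)$ and its *gap* by
$$r_i=|\{j: b_j<a_i\}|,\qquad \mathcal G(r)=2\sum_{i:\,r_i>0}\lambda_{i+r_i}-\sum_{s=1}^n\lambda_s .$$
Since $0\le\lambda_1\le\dots\le\lambda_n$, the gap is nondecreasing in each $r_i$. The next lemma is the usual slope criterion [4, 5], written so as to allow zero lengths.

**Lemma 2.1.** (Optimality criterion) *Condition* (L) *holds if and only if $\mathcal G(r)\le0$.*

*Proof.* Move from $0$ to $-t$, where $t>0$ is small. The distance to $u_i$ falls by $t$ if $a_i>0$, that is, if $r_i>0$. All other distances grow by $t$. In the sorted order, with ties among the $u_i$ broken by index, such a vertex $u_i$ is preceded by exactly $u_1,\dots,u_{i-1}$ and the $r_i$ vertices $v_j$ with $b_j<a_i$. Its multiplier is therefore $\lambda_{i+r_i}$. This gives $f(-t)=f(0)-t\,\mathcal G(r)$, and the claim follows by convexity. □

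## 3. The Uniform-Cost Problem on Unweighted Paths

Let $A_i$ be the sum of the bounds $\bar q_e$ between $v^*$ and $u_i$, and let $B_j$ be the sum of the bounds $\bar p_e$ between $v^*$ and $v_j$. Then
$$\alpha_i=a_i-A_i\qquad\text{and}\qquad\beta_j=b_j+B_j$$
are the smallest attainable value of $a_i$ and the largest attainable value of $b_j$. The sequences $a,A,\alpha,b,B,\beta$ are all nondecreasing (for $\alpha$, because $\bar q_e\le\ell_e$). A tilde marks a distance after modification.

Given a budget $C\ge0$, call a pair $(i,j)$ *affordable* if
$$a_i-b_j\le C\qquad\text{and}\qquad\alpha_i\le\beta_j. \tag{1}$$
Both conditions are necessary for a modification of cost at most $C$ to achieve $\tilde a_i\le\tilde b_j$, because it changes $a_i-b_j$ by at most $C$ and respects the bounds.

We now define one particular modification $M(C)$. Split the budget as
$$x=\max\bigl(\{0\}\cup\{a_i-\beta_j:(i,j)\text{ affordable}\}\bigr),\qquad y=C-x .$$
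Since $\beta_j\ge b_j$, (1) gives $0\le x\le C$. Going outwards from $v^*$, shorten the left edges, each as far as its bound allows, until $x$ is spent or the edges run out. Lengthen the right edges in the same way with the amount $y$. This costs at most $C$ and gives
$$\tilde a_i=\max\{a_i-x,\ \alpha_i\},\qquad\tilde b_j=\min\{b_j+y,\ \beta_j\}. \tag{2}$$

**Lemma 3.1.** *The modification $M(C)$ achieves $\tilde a_i\le\tilde b_j$ for every affordable pair $(i,j)$.*

*Proof.* By (2), we need the four inequalities
$$a_i-x\le b_j+y,\qquad\alpha_i\le\beta_j,\qquad a_i-x\le\beta_j,\qquad\alpha_i\le b_j+y .$$
The first two are (1), and the third holds by the choice of $x$. If $x\le A_i$, the fourth follows from the first.

Suppose that $x>A_i$. Then $x>0$, so $x=a_h-\beta_k$ for some affordable pair $(h,k)$. For this pair, the two conditions in (1) read $B_k\le y$ and $x\le A_h$. From $A_i<x\le A_h$ we get $i<h$, so $\alpha_i\le\alpha_h\le\beta_k$. As also $\alpha_i\le\beta_j$, we obtain
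$$\alpha_i\le\beta_{\min\{j,k\}}\le b_j+B_k\le b_j+y. \qquad\square$$

Let $r_i(C)$ be the number of indices $j$ for which $(i,j)$ is not affordable with budget $C$, and put $r(C)=(r_1(C),\dots,r_l(C))$.

**Proposition 3.2.** *Suppose that* (L) *fails for the original lengths. Let $C^*$ be the smallest positive difference $C=a_i-b_j$ with $\mathcal G(r(C))\le0$. Then $M(C^*)$ is an optimal solution. If there is no such difference, the problem is infeasible.*

*Proof.* Since (1) is necessary, every modification of cost at most $C$ has a count vector that is componentwise at least $r(C)$. By Lemma 3.1, $M(C)$ attains $r(C)$. So, by Lemma 2.1 and the monotonicity of $\mathcal G$, condition (L) can be achieved at cost at most $C$ if and only if $\mathcal G(r(C))\le0$, and in that case $M(C)$ achieves it.

The function $C\mapsto\mathcal G(r(C))$ is positive at $0$. By (1), it is a nonincreasing, right-continuous step function that jumps only at differences $a_i-b_j$. Hence (L) cannot be achieved if $C^*$ does not exist. Otherwise $C^*$ is the least cost of achieving (L), and $M(C^*)$ achieves it at that cost.

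It remains to check (R). Multiply all the changes in $M(C^*)$ by $\theta\in(0,1)$. The resulting modification costs less than $C^*$, so it violates (L) and therefore satisfies (R). Letting $\theta\to1$ shows, by continuity, that $M(C^*)$ satisfies (R). □

This gives the following procedure.

**Algorithm 1.**

1. Test (L) by Lemma 2.1, and test (R) by the same lemma on the reversed path. If both hold, change nothing and stop. Otherwise orient the path so that (L) fails.
2. Find the smallest positive difference $C^*=a_i-b_j$ with $\mathcal G(r(C^*))\le0$.
3. Return $M(C^*)$, or report infeasibility if $C^*$ does not exist.

**Theorem 3.3.** *On an unweighted path with $n$ vertices and multipliers $0\le\lambda_1\le\dots\le\lambda_n$, Algorithm 1 solves the uniform-cost inverse ordered 1-median problem. It takes $O(n^3)$ time if Step 2 tries every difference, and it can be implemented in $O(n\log n)$ time.*

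*Proof.* Correctness is Proposition 3.2. For fixed $i$, each condition in (1) fails on an initial segment of the indices $j$, so
$$r_i(C)=\max\bigl\{\,|\{j:b_j<a_i-C\}|,\ |\{j:\beta_j<\alpha_i\}|\,\bigr\}.$$
Two merges of sorted lists therefore give $r(C)$ and its gap in $O(n)$ time. Step 1 is likewise linear. So is Step 3, because in computing $x$ only the first affordable index $j=r_i(C^*)$, if there is one, matters for each $i$. There are fewer than $n^2$ differences, which proves the bound $O(n^3)$.

For the faster version, use the following result of Frederickson and Johnson [3]. If a matrix has at most $n$ rows and columns, all sorted, and each entry is available in constant time, then the entry of any given rank can be found in $O(n)$ time. The matrix $(a_i-b_j)$, with its columns reversed, has this form. Since $\mathcal G(r(C))$ is nonincreasing, Step 2 can be done by binary search on the rank, with nonpositive entries rejected as too small. This takes $O(\log n)$ selections and gap evaluations, each in linear time. □

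The next example illustrates the method and compares it with the greedy rule of [6].

**Example 3.4.** Let $P=(u_2,u_1,v^*,v_1,v_2)$ have edge lengths $3,3,1,1$ from left to right, and let $\lambda=(0,0,1,1,1)$. The edge $v^*u_1$ may be shortened by at most 2, and $v_1v_2$ may be lengthened by at most 1. All other bounds are zero. Then
$$a=(3,6),\qquad\alpha=(1,4),\qquad b=(0,1,2),\qquad\beta=(0,1,3).$$
Only the pairs $(1,2)$ and $(1,1)$ ever become affordable, at budgets 1 and 2 respectively.

| Budget | $r(C)$ | Gap |
|---|---|---|
| $0\le C<1$ | $(3,3)$ | $1$ |
| $1\le C<2$ | $(2,3)$ | $1$ |
| $C\ge2$ | $(1,3)$ | $-1$ |

Thus $C^*=2$, $x=2$ and $y=0$. It is optimal to shorten $v^*u_1$ by 2.

The greedy algorithm in [6] always works on the modifiable edge whose outer endpoint is nearest to $v^*$, and it never undoes a change. Here it first lengthens $v_1v_2$ by 1, which leaves the gap unchanged. It must then still shorten $v^*u_1$ by 2, so it pays 3. All lengths stay positive, so the instance meets the assumptions of [6]. Theorem 3.5 of [6] is nevertheless true, by Theorem 3.3 above.

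## 4. Conclusions and Outlook

On an unweighted path with uniform costs, each budget admits one modification that minimizes all the counts $r_i$ at once. This modification does not depend on the multipliers. The convex inverse problem thereby reduces to a search for a single number among the differences $a_i-b_j$.

Uniform costs are what allow each side to be modified from $v^*$ outwards. With general costs a distant edge may be cheaper than a near one, and the argument does not apply. It would be interesting to know whether Lemma 3.1 has a useful analogue for restricted cost patterns or for trees with few leaves.
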